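# Sharp Conditions for Lipschitz Value Iteration and for the Equivalence Between Wasserstein and Value-Aware Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with the Wasserstein metric is value-aware when value functions are Lipschitz. Asadi et al. (2018a) proved this regularity for generalized value iteration (GVI) under the condition $\gamma K_T<1$, where $K_T$ is the Lipschitz constant of the dynamics. We replace their condition by necessary and sufficient ones. For arbitrary Lipschitz dynamics and any backup operator that is smooth where the process goes, GVI satisfies a geometric Lipschitz estimate if and only if $\gamma\rho<1$, where $\rho\le K_T$ is a growth rate of the limiting policy. For analytic systems, $\rho$ is exactly the rate of expansion in the directions that noise cannot reach. For mixtures of Lipschitz maps, we find the exact threshold for a bound that holds over all rewards, and the best constant when the weights are state-independent. These results tell us when the value-aware loss is equivalent to Wasserstein.

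## 1 Introduction

A model-based agent plans with a model that is never exact, so the loss used to train the model should reflect how its errors affect planning. The value-aware model learning (VAML) loss of Farahmand et al. (2017) measures these errors against a class of value functions. Asadi et al. (2018a) linked this loss to the Wasserstein metric. Their main theorem says that GVI with the max, mean, $\epsilon$-greedy or mellowmax operator gives a value function with Lipschitz constant at most $K(R)/(1-\gamma K_T)$, provided that $\gamma K_T<1$. Hinderer (2005) and Rachelson & Lagoudakis (2010) proved bounds of the same kind.

For $\gamma$ near one, this condition allows almost no expansion, yet it cannot be relaxed in terms of $K_T$ alone (Maran et al., 2023). Beyond it, the best general results give Hölder continuity with exponent $\log(1/\gamma)/\log L$, where $L$ bounds the expansion of trajectories (Bernstein & Shimkin, 2010; Maran et al., 2023; Harder & Peitz, 2024). For a fixed policy and deterministic dynamics, regularity has been related to Lyapunov exponents (Wang et al., 2023) and, in both directions, to incremental stability (Pfrommer et al., 2025). Regularity can also be restored by adding noise in every direction (Harder & Peitz, 2024) or by passing to a Wasserstein-robust problem (Wang & Blanchet, 2026). To our knowledge, the threshold for a given stochastic MDP and a nonlinear backup has not been identified.

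We identify it in three steps.

- Theorem 1 replaces $K_T$ by a rate $\rho\le K_T$, and shows that $\gamma\rho<1$ is necessary and sufficient for a geometric Lipschitz estimate on the iterates.
- Theorem 2 computes $\rho$ for analytic systems with possibly degenerate noise. One can have $\rho=0$ even though $\gamma K_T<1$ fails in every bi-Lipschitz equivalent metric.
- Theorem 3 allows arbitrary ties between actions. For deterministic and mixture dynamics, it determines exactly when a bound $K(V^*)\le C\,K(R)$ exists.

Necessity always concerns a uniform estimate, since a particular reward, such as zero, can have a Lipschitz value function under any dynamics.

Several tools are borrowed. Two-norm inequalities go back to Doeblin & Fortet (1937), and Hennion (1993) connected them to the essential spectral radius. Exact formulas for that radius are known for linear transfer operators of expanding maps (Gundlach & Latushkin, 2003). Trading a derivative in the state for one in the noise is a technique of Malliavin calculus, used as in Hairer & Mattingly (2006). Section 4.3 uses a variant of the bisimulation recursion of Ferns et al. (2004) and an argument in the style of Datko (1970).

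## 2 Background

### 2.1 MDPs

An MDP $\langle\mathcal S,\mathcal A,R,T,\gamma\rangle$ here has a compact metric state space $(\mathcal S,d)$ of diameter $\Delta>0$, finitely many actions, and $\gamma\in(0,1)$. We write $Q(s)=Q(s,\cdot)\in\mathbb R^{\mathcal A}$ and $(Tv)(s,a)=\int v\,dT(\cdot|s,a)$. The norm $\|\cdot\|$ is the supremum norm.

A *backup operator* is a map $f:\mathbb R^{\mathcal A}\to\mathbb R$ with $|f(q)-f(q')|\le\|q-q'\|$. The four *standard* operators are
$$\max,\qquad \operatorname{mean},\qquad \epsilon_0\operatorname{mean}+(1-\epsilon_0)\max,\qquad mm_\beta(q)=\beta^{-1}\log\operatorname{mean}(e^{\beta q}),$$
with $\epsilon_0\in(0,1)$ and $\beta>0$. They are monotone and convex, vanish at $0$, and commute with adding constants. Their gradients are therefore probability vectors.

GVI (Littman & Szepesvári, 1996) iterates
$$Q_{n+1}=R+\gamma Tf(Q_n).$$
This is a $\gamma$-contraction in $\|\cdot\|$. We call its fixed point $Q^*$, or $Q_R^*$, and set $V^*=f(Q^*)$.

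### 2.2 Lipschitz Continuity

Let $K(v)$ be the Lipschitz constant of $v:\mathcal S\to\mathbb R$, and let $K(Q)=\max_aK(Q(\cdot,a))$. These seminorms are lower semicontinuous under pointwise limits. All rewards and initial functions $Q_0$ are assumed Lipschitz.

**Definition 1.** Let $P$ be a linear operator on Lipschitz functions with $\|PQ\|\le\|Q\|$. Its *essential Lipschitz constant* is
$$K_e(P)=\inf\{\kappa\ge0:\ \exists B\ \forall Q,\ \ K(PQ)\le\kappa K(Q)+B\|Q\|\}.$$

Composing two such inequalities gives $K_e(PP')\le K_e(P)K_e(P')$.

### 2.3 Distance Between Distributions

For a continuous pseudometric $c$, let
$$W_c(\mu,\mu')=\sup\Big\{\int g\,d(\mu-\mu'):\ |g(x)-g(y)|\le c(x,y)\text{ for all }x,y\Big\}.$$
By Kantorovich–Rubinstein duality (Villani, 2009), $W=W_d$ is the minimum of $\int d(x,y)\,dj$ over couplings $j$ of $\mu$ and $\mu'$. We assume that
$$K_T=\max_a\sup_{x\ne y}\frac{W(T(\cdot|x,a),T(\cdot|y,a))}{d(x,y)}$$
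is finite. Then
$$K(Tv)\le K_TK(v),\qquad K(Q_{n+1})\le K(R)+\gamma K_TK(Q_n).\tag{1}$$
So every iterate is Lipschitz and $Q^*$ is continuous. Asadi et al. (2018a) obtain their theorem by iterating (1), which for $\gamma K_T<1$ gives
$$K(Q_n)\le\frac{K(R)}{1-\gamma K_T}+(\gamma K_T)^nK(Q_0).\tag{2}$$

## 3 Value-Aware Model Learning (VAML) Loss

The VAML loss is the largest squared error that a model $\widehat T$ makes when it integrates a function from a chosen class. If the class is a ball of Lipschitz functions, the loss is a multiple of $W^2$ by duality. For a smaller class, duality gives only an upper bound (Zhu et al., 2026).

We use the value functions that actually arise under $T$. For $r>0$, let
$$\mathcal R_r=\{R:K(R)\le r,\ \|R\|\le2r\Delta\},$$
$$L_r(T,\widehat T)(s,a)=\sup_{R\in\mathcal R_r}\big|(TV_R^*)(s,a)-(\widehat TV_R^*)(s,a)\big|^2.$$
To compare $L_r$ with $W^2$, we need to know when these value functions are uniformly Lipschitz.

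## 4 Lipschitz Generalized Value Iteration

### 4.1 The Threshold for a Given MDP

Let $Z$ be the closed set of states $s$ such that $f$ is not $C^1$ on any neighborhood of $Q^*(s)$. Outside $Z$, the *limiting policy* $\pi(s)=\nabla f(Q^*(s))$ is continuous, and $\|\pi(s)\|_1\le1$. For mean and mellowmax, $Z$ is empty. For max and $\epsilon$-greedy, it consists of the states with several maximizing actions.

**Definition 2.** *Ties are negligible* if either

1. $Z=\emptyset$, or
2. $T(Z|s,a)=0$ for all $s,a$, and $T(\cdot|s,a)$ is the law of $F_a(s,\xi)$ for a random variable $\xi$ and maps $F_a(\cdot,\xi)$ with a common Lipschitz constant $\ell$.

Put $Z_\eta=\{s:d(s,Z)<\eta\}$ and $\omega(\eta)=\sup_{s,a}T(\{d(\cdot,Z)\le\eta\}|s,a)$. If ties are negligible, these probabilities are upper semicontinuous in $s$ and decrease to zero as $\eta\downarrow0$. Dini's theorem then gives $\omega(\eta)\to0$.

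Moreover, $T(\cdot|x,a)$ and $T(\cdot|y,a)$ have a coupling $j$ with
$$\int d(x',y')\,dj\le\ell\,d(x,y),\qquad\int\mathbf 1_{Z_\eta}(x')\,d(x',y')\,dj\le\ell\,\omega(\eta)\,d(x,y).\tag{3}$$
In case 1, take an optimal coupling and $\ell=K_T$. In case 2, use the same $\xi$ for both states.

We cannot assume that $\pi$ is Lipschitz, so we approximate it. Let $\Pi_\eta$ be the set of Lipschitz maps $\sigma:\mathcal S\to\mathbb R^{\mathcal A}$ with $\|\sigma(s)\|_1\le1$ everywhere and $\|\sigma(s)-\pi(s)\|_1\le\eta$ outside $Z_\eta$. A Lipschitz partition of unity shows that $\Pi_\eta$ is nonempty. For standard $f$, it contains a probability-valued map.

Define $P_\sigma Q=T(\sigma\cdot Q)$. If $K_1(\sigma)$ is the Lipschitz constant of $\sigma$ for $\|\cdot\|_1$, then
$$K(P_\sigma Q)\le K_TK(Q)+K_TK_1(\sigma)\|Q\|.\tag{4}$$

**Definition 3.** The *growth rate* of the MDP is
$$\rho=\lim_{n\to\infty}\kappa_n^{1/n},\qquad\text{where}\quad\kappa_n=\lim_{\eta\downarrow0}\ \sup_{\sigma\in\Pi_\eta}K_e(P_\sigma^n).$$

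The sets $\Pi_\eta$ shrink as $\eta\downarrow0$, and $\kappa_{n+m}\le\kappa_n\kappa_m$. So both limits exist and $\kappa_n\ge\rho^n$. By (4), $\rho\le K_T$.

**Lemma 1** (Linearization Lemma). *Suppose ties are negligible, and fix $n\ge1$ and $\varepsilon>0$. For all small enough $\eta$ and each $\sigma\in\Pi_\eta$, there are $\delta,B>0$ with the following property. Run GVI with a reward $\tilde R$ satisfying $\|\tilde R-R\|\le(1-\gamma)\delta$, from two functions $Q_0,Q_0'$ within distance $\delta$ of $Q_R^*$. Then*
$$K\big(Q_n-Q_n'-\gamma^nP_\sigma^n(Q_0-Q_0')\big)\le\varepsilon\big(K(Q_0)+K(Q_0')+K(\tilde R)\big)+B\|Q_0-Q_0'\|.$$

*Proof.* The set $\mathcal S\setminus Z_\eta$ is compact. So there is $\delta>0$ such that, for every $x\notin Z_\eta$, the map $f$ is $C^1$ with $\|\nabla f-\pi(x)\|_1\le\eta$ on the closed ball of radius $2\delta$ about $Q^*(x)$. Choose $\tau>0$ such that $d(x,y)\le\tau$ implies $\|Q^*(x)-Q^*(y)\|\le\delta$.

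Take Lipschitz $Q,Q'$ within $\delta$ of $Q^*$, and set
$$e=f(Q)-f(Q')-\sigma\cdot(Q-Q'),\qquad k=K(Q)+K(Q').$$
Consider the quantity
$$|f(Q(y))-f(Q(x))-\sigma(x)\cdot(Q(y)-Q(x))|.$$
It is always at most $2K(Q)d(x,y)$. If $x\notin Z_\eta$ and $d(x,y)\le\tau$, the mean value theorem improves this to $2\eta K(Q)d(x,y)$. The same bounds hold for $Q'$. If $d(x,y)>\tau$, we use $\|e\|\le2\|Q-Q'\|$ instead. In all cases,
$$|e(y)-e(x)|\le\big(2\eta k+2k\mathbf 1_{Z_\eta}(x)+B_0\|Q-Q'\|\big)d(x,y),$$
where $B_0=K_1(\sigma)+4/\tau$. Integrating against the coupling (3) gives
$$K(Te)\le2\ell(\eta+\omega(\eta))k+\ell B_0\|Q-Q'\|.\tag{5}$$

By contraction, both runs stay within $\delta$ of $Q^*$, and $u_i=Q_i-Q_i'$ satisfies $\|u_i\|\le\|u_0\|$. Let $e_i$ be the function $e$ for the pair $Q_i,Q_i'$. Then $u_{i+1}=\gamma P_\sigma u_i+\gamma Te_i$, so
$$u_n-\gamma^nP_\sigma^nu_0=\sum_{i<n}\gamma^{n-i}P_\sigma^{n-1-i}Te_i.$$
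Put $k_0=K(Q_0)+K(Q_0')+K(\tilde R)$. By (1), $K(Q_i)+K(Q_i')\le2(1+K_T)^ik_0$. By (4) and (5), the sum has Lipschitz constant at most
$$4n\ell(1+K_T)^n(\eta+\omega(\eta))\,k_0+B\|u_0\|$$
for some $B$. The coefficient of $k_0$ does not depend on $\sigma$ and tends to zero with $\eta$. ∎

We can now state the main result.

> **Theorem 1.** Let $f$ be any backup operator, and suppose ties are negligible. This is automatic for mean and mellowmax.
>
> **(a)** For every $\theta>\gamma\rho$ with $\theta\ne1$ and every $b>0$, there is $C$ such that
> $$K(Q_n)\le C+C\theta^n\big(1+K(Q_0)\big)\quad\text{for all }n\text{ and all }\|Q_0\|\le b.\tag{6}$$
>
> **(b)** If $Q^*$ is Lipschitz, then for all $n\ge1$ and $M,\delta_0>0$,
> $$\sup\{K(Q_n-Q^*):K(Q_0-Q^*)\le M,\ \|Q_0-Q^*\|\le\delta_0\}\ge M(\gamma\rho)^n.$$
>
> **(c)** An estimate (6) with $\theta<1$ holds for every $b$ **if and only if $\gamma\rho<1$**. In that case $Q^*$ and $V^*$ are Lipschitz. Moreover, there is $\delta'>0$ such that, for every $r$, $K(Q^*_{\tilde R})$ is bounded over all $\tilde R$ with $\|\tilde R-R\|\le\delta'$ and $K(\tilde R)\le r$.

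*Proof.* (a) Choose $m$ and $\varepsilon>0$ with $\gamma^m(\kappa_m+\varepsilon)+\varepsilon\le\theta^m$. Take $\eta$ so small that Lemma 1 applies with $n=m$, and that $K_e(P_\sigma^m)<\kappa_m+\varepsilon$ on $\Pi_\eta$. Fix $\sigma\in\Pi_\eta$, its $\delta$, and a Lipschitz $Q_0'$ within $\delta$ of $Q^*$, such as a late GVI iterate.

For $Q_0$ within $\delta$ of $Q^*$, Lemma 1 and Definition 1 give
$$\begin{aligned}
K(Q_m)&\le K(Q_m')+\gamma^m(\kappa_m+\varepsilon)K(Q_0-Q_0')+\varepsilon\big(K(Q_0)+K(Q_0')+K(R)\big)+B'\delta\\
&\le\theta^mK(Q_0)+C_1,
\end{aligned}\tag{7}$$
with $B'$ and $C_1$ independent of $Q_0$.

Every run with $\|Q_0\|\le b$ enters the $\delta$-ball about $Q^*$ within a common number $n_0$ of steps and stays there. Apply (1) to the first $n_0$ steps, (7) to each following block of $m$ steps, and (1) to the fewer than $m$ steps that remain. Summing the geometric series gives (6).

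(b) We may assume $\kappa_n>0$. Take $0<\varepsilon<\kappa_n$, take $\eta$ as in Lemma 1, and choose $\sigma\in\Pi_\eta$ with $K_e(P_\sigma^n)>\kappa_n-\varepsilon$. For every integer $j$, there is then a Lipschitz $u_j$ with
$$K(P_\sigma^nu_j)>(\kappa_n-\varepsilon)K(u_j)+j\|u_j\|.$$
By (4), the left side is at most $K_T^nK(u_j)+B''\|u_j\|$ for some $B''$. So for $j>B''$ we can rescale to $K(u_j)=M$, and then $\|u_j\|\to0$.

For large $j$, Lemma 1 with $Q_0=Q^*+u_j$ and $Q_0'=Q^*$ yields
$$K(Q_n-Q^*)\ge\gamma^n(\kappa_n-\varepsilon)M-\varepsilon\big(M+2K(Q^*)+K(R)\big)-B\|u_j\|.$$
Let $j\to\infty$ and then $\varepsilon\to0$, and use $\kappa_n\ge\rho^n$.

(c) Sufficiency is (a). Conversely, suppose (6) holds with $\theta<1$ and $b=\|Q^*\|+1$. Letting $n\to\infty$ gives $K(V^*)\le K(Q^*)\le C$. Part (b) with $\delta_0=1$ then gives
$$M(\gamma\rho)^n\le2C+C\theta^n(1+C+M).$$
Divide by $M$, let $M\to\infty$, and take $n$th roots to get $\gamma\rho\le\theta<1$.

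Finally, Lemma 1 gives (7) with a common $C_1$ for all $\tilde R$ with $\|\tilde R-R\|\le(1-\gamma)\delta$ and $K(\tilde R)\le r$. Taking $\theta<1$ gives $K(Q^*_{\tilde R})\le C_1/(1-\theta^m)$. ∎

Thus if $\gamma\rho>1$, either $Q^*$ is not Lipschitz, or arbitrarily small Lipschitz perturbations of it produce iterates with arbitrarily large Lipschitz constants. Above the threshold we still get Hölder continuity.

**Corollary 1.** *If ties are negligible and $\gamma\rho\ge1$, then $Q^*$ is Hölder continuous with every exponent below $\log(1/\gamma)/\log\rho$.*

*Proof.* Take $\theta>\gamma\rho$ and $Q_0=0$. By (6) and contraction, $\|Q^*(x)-Q^*(y)\|\le C'(\gamma^n+\theta^nd(x,y))$ for all $n$. Choose $n$ with $(\gamma/\theta)^{n+1}<d(x,y)/\Delta\le(\gamma/\theta)^n$. This gives the exponent $\log(1/\gamma)/\log(\theta/\gamma)$. Now let $\theta\downarrow\gamma\rho$. ∎

For a Markov chain whose trajectories satisfy $\mathbb E\,d(x_n,y_n)\le L^nd(x,y)$, as in Harder & Peitz (2024), we have $\rho\le L$. So whenever $\rho<L$ and their exponent is below one, Theorem 1 or Corollary 1 improves on it.

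### 4.2 Computing the Growth Rate

Our remaining lower bounds use one family of test functions. For a nonempty compact $X\subset\mathcal S$ and $t>0$, define the *ridge*
$$g_t(s)=\max\big\{0,\min\{d(s,X),\,2t-d(s,X)\}\big\}.$$
It satisfies $K(g_t)\le1$ and $0\le g_t\le t$, and it equals $d(s,X)$ when $d(s,X)\le t$. For each fixed $s$, we have $g_t(s)=0$ for all small $t$. We also regard $g_t$ as a function of $(s,a)$.

**Lemma 2** (Ridge Lemma). *For any backup operator and fixed $X,R,s,a$ and $M>0$,*
$$Q^*_{R+Mg_t}(s,a)-Q_R^*(s,a)=o(t)\quad\text{as }t\downarrow0.$$

*Proof.* The function $U_t(s)=t^{-1}\|Q^*_{R+Mg_t}(s)-Q^*_R(s)\|$ is at most $M/(1-\gamma)$ and satisfies $U_t\le Mg_t/t+\gamma\max_aTU_t$. Let $U$ be its pointwise upper limit along a sequence $t\downarrow0$. The reverse Fatou lemma gives $U\le\gamma\max_aTU\le\gamma\sup U$, so $U=0$. ∎

Call an MDP *analytic* if the following hold.

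- $\mathcal S$ is an $m$-dimensional flat torus, or a compact convex subset of $\mathbb R^m$ with nonempty interior.
- $s_{i+1}=F_{a_i}(s_i,\xi_i)$, where the $\xi_i\in\mathbb R^k$ are independent with an arbitrary common density $p$.
- Each $F_a$ is real-analytic near $\mathcal S\times\mathbb R^k$, and $\partial_sF_a$ has operator norm at most some $\ell\ge1$ on $\mathcal S\times\mathbb R^k$.

The noise may act in few directions, or not at all. Holding the actions fixed, define
$$J_n=\frac{\partial s_n}{\partial s_0},\qquad G_n=\frac{\partial s_n}{\partial(\xi_0,\dots,\xi_{n-1})}.$$
The range of $G_n$ consists of the directions in which noise can move $s_n$. With $a_i\sim\pi(s_i)$ for $i\ge1$, let
$$\Lambda_n=\sup_{s_0,\,a_0,\,|v|=1}\ \mathbb E\ \operatorname{dist}\big(J_nv,\operatorname{range}G_n\big).$$

> **Theorem 2.** For an analytic MDP with a standard operator and negligible ties,
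> $$\rho=\lim_{n\to\infty}\Lambda_n^{1/n}.$$
> If $\gamma\rho>1$, then $\sup K(Q^*_{\tilde R})=\infty$ over every neighborhood of $R$ in the norm $\|\cdot\|+K(\cdot)$.

*Proof.* Fix $n$, and extend $\pi$ to $Z$ by the uniform distribution. Let $\sigma$ be $\pi$ or an element of some $\Pi_\eta$. Given $(s,a)$, a word $w=(a_1,\dots,a_n)$ and $\xi=(\xi_0,\dots,\xi_{n-1})$, write $\Phi_w(s,\xi)=s_n$, and write $J_w,G_w$ for its derivatives. Put
$$m_w(s,\xi)=\prod_{i=1}^np(\xi_{i-1})\,\sigma_{a_i}(s_i).$$
Then
$$P_\sigma^nQ(s,a)=\sum_w\int m_w\,Q(\Phi_w,a_n)\,d\xi.$$
Define
$$\Lambda^\sigma(s,a,v)=\sum_w\int|m_w|\operatorname{dist}(J_wv,\operatorname{range}G_w)\,d\xi,$$
and let $\Lambda_n^\sigma$ be its supremum over $s$, $a$ and unit $v$. Replacing the $n$ policy factors one at a time gives
$$|\Lambda_n^\sigma-\Lambda_n|\le n\ell^n(\eta+2\omega(\eta))\qquad(\sigma\in\Pi_\eta).\tag{8}$$

*Step 1: $K_e(P_\sigma^n)\le\Lambda_n^\sigma$ for $\sigma\in\Pi_\eta$.* We may assume $Q$ is smooth. Indeed, mollification, after extension by nearest-point projection in the convex case, approximates $Q$ uniformly without increasing $K(Q)$ or $\|Q\|$.

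Differentiate $P_\sigma^nQ$ in a unit direction $v$. The policy factors are Lipschitz in $s$, uniformly in $\xi$. So the absolute difference quotients have upper limit at most
$$B\|Q\|+\sum_w\Big|\int\nabla Q(\Phi_w,a_n)\cdot m_wJ_wv\,d\xi\Big|.$$
For any smooth compactly supported field $u_w(\xi)$, integration by parts gives
$$\int\nabla Q(\Phi_w,a_n)\cdot G_wu_w\,d\xi=-\int Q(\Phi_w,a_n)\operatorname{div}u_w\,d\xi.$$
The upper limit is therefore at most
$$K(Q)\sum_w\int|m_wJ_wv-G_wu_w|\,d\xi+\Big(B+\sum_w\int|\operatorname{div}u_w|\,d\xi\Big)\|Q\|.$$

Let $G_w^+$ be the pseudoinverse. The measurable choice $u_w=G_w^+(m_wJ_wv)$ makes the coefficient of $K(Q)$ equal to $\Lambda^\sigma(s,a,v)$. Set this field to zero where $|\xi|$ or $|u_w|$ is large, and mollify it. This gives smooth compactly supported fields for which the coefficient is below $\Lambda_n^\sigma+\varepsilon$.

For fixed fields, the coefficient is continuous in $(s,v)$ by dominated convergence. By compactness, finitely many choices of fields serve all $(s,a,v)$. Integrating along segments gives $K(P_\sigma^nQ)\le(\Lambda_n^\sigma+\varepsilon)K(Q)+B_\varepsilon\|Q\|$.

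*Step 2: a ridge that detects $\Lambda_n^\sigma$.* Suppose $\sigma$ is probability-valued, and let $\varepsilon>0$. We find $s$, $a$, a unit vector $v$ and a compact set $X$ such that
$$\liminf_{t\downarrow0}\ t^{-1}\,(P_\sigma^ng_{\ell^nt})(s+tv,a)\ge c\Lambda_n^\sigma-\varepsilon,\tag{9}$$
where $c>0$ depends only on $\mathcal S$.

First choose $(s,a,v)$ with $s+tv\in\mathcal S$ for small $t>0$ and $\Lambda^\sigma(s,a,v)\ge c\Lambda_n^\sigma-\varepsilon/2$. On a torus we can take $c=1$. If $\mathcal S$ is convex and contains the ball of radius $r_0$ about $z$, we can take $c=r_0/(2\Delta)$. This is because $\Lambda^\sigma(s,a,\cdot)$ is a seminorm and $r_0v'=(z+r_0v'-s)-(z-s)$ for every unit vector $v'$.

Give $(w,\xi)$ the probability law $m_w(s,\xi)\,d\xi$. By analyticity, each $G_w$ attains its maximal rank on an open set of full measure. By the constant rank theorem, that set is a countable union of closed cubes, each of which $\Phi_w(s,\cdot)$ maps into an embedded submanifold of dimension equal to the rank.

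Select finitely many such cubes $I_j$, over all words, with total probability at least $1-\varepsilon'$. Let $Y_j$ be their images and $N_j\supset Y_j$ the submanifolds, ordered by nondecreasing dimension. By inner regularity of the law of $s_n$, there are compact sets
$$X_j\subset Y_j\setminus\bigcup_{i<j}Y_i$$
whose union $X$ omits at most probability $\varepsilon'$ from $\bigcup_jY_j$.

With probability at least $1-2\varepsilon'$, the pair $(w,\xi)$ lies in some $I_j$ and $s_n$ lies in some $X_i$. Necessarily $i\le j$. Almost every such $\xi$ is a Lebesgue density point of $\{\xi:\Phi_w(s,\xi)\in X_i\}$. At a density point, the range of $G_w$ lies in the tangent space of $N_i$ at $s_n$. Since $\operatorname{rank}G_w=\dim N_j\ge\dim N_i$, the two spaces are equal.

The sets $X_i$ are disjoint and compact, so near $s_n$ the set $X$ is contained in $N_i$. Hence
$$t\operatorname{dist}(J_wv,\operatorname{range}G_w)-o(t)\le d\big(\Phi_w(s+tv,\xi),X\big)\le\ell^nt.$$
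By the right inequality, the middle term equals $g_{\ell^nt}(\Phi_w(s+tv,\xi))$.

Also $m_w(s+tv,\xi)\to m_w(s,\xi)$ almost surely. This holds for $\sigma=\pi$ too, because $s_1,\dots,s_n$ almost surely avoid $Z$. Fatou's lemma now bounds the left side of (9) below by $\Lambda^\sigma(s,a,v)-2\ell^n\varepsilon'$. Taking $\varepsilon'$ small proves (9).

*Step 3: the formula.* At the point $(s,a)$ of Step 2, dominated convergence gives $P_\sigma^ng_{\ell^nt}(s,a)=o(t)$. Ridges have Lipschitz constant at most one, and their norms tend to zero. So (9) gives $K_e(P_\sigma^n)\ge c\Lambda_n^\sigma$ for probability-valued $\sigma\in\Pi_\eta$. Together with Step 1 and (8), this yields
$$c\Lambda_n\le\kappa_n\le\Lambda_n,$$
which proves the formula for $\rho$.

*Step 4: the fixed point.* Suppose $\gamma\rho>1$. We may assume $K(Q_R^*)<\infty$. Apply Step 2 with $\sigma=\pi$, and put $g=g_{\ell^nt}$ and $u=Q^*_{R+Mg}-Q_R^*$.

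Monotonicity of $f$ gives $u\ge0$. Convexity and $T(Z|\cdot)=0$ give $u\ge Mg+\gamma P_\pi u$. Hence $u\ge M\gamma^nP_\pi^ng$. By Lemma 2, $u(s,a)=o(t)$, so
$$\liminf_{t\downarrow0}K(u)\ge M\gamma^n(c\Lambda_n-\varepsilon)\ge Mc(\gamma\rho)^n-M\varepsilon.$$
This is unbounded in $n$, however small $M$ is. ∎

Together with Theorem 1(c), this shows that $\gamma\rho=1$ is the threshold for fixed points as well as for iterates.

**Corollary 2.** *In an analytic MDP, suppose there is $n$ such that, for every initial state and action sequence, $G_n$ has rank $m$ at some $\xi$. Then mean and mellowmax value functions are Lipschitz for every Lipschitz reward and every $\gamma<1$, whatever the value of $K_T$.*

*Proof.* By analyticity, the rank is $m$ almost everywhere. So $\rho^n\le\kappa_n\le\Lambda_n=0$. ∎

**Example** (mellowmax versus max). On the torus $\mathbb R^2/\mathbb Z^2$, take two actions $\pm$, an integer $N\ge1$, and dynamics
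$$(x,z)\mapsto(N(x\pm z),\,\xi),\qquad\xi\text{ uniform on }[0,1].$$
Here $G_2$ is invertible, so mellowmax has $\rho=0$ for every reward.

Now use max, with $R=0$ and $Q_0((x,z),\pm)=\varphi(x)$, where $\varphi$ is the $1$-periodic extension of $x(1-x)$. For $y\in[0,1]$, splitting the integral at $1-y$ gives
$$\int_0^1|\varphi(u+y)-\varphi(u)|\,du=\tfrac12y(1-y)^2+\tfrac12(1-y)y^2=\tfrac12\varphi(y).$$
Therefore
$$\int_0^1\max\{\varphi(u+y),\varphi(u)\}\,du=\tfrac16+\tfrac14\varphi(y).$$
The averages $\bar V_n(x)=\int\max_aQ_n((x,z),a)\,dz$ satisfy $\bar V_{n+1}(x)=\gamma\int\max_\pm\bar V_n(N(x\pm z))\,dz$. Since $\varphi$ is even, induction gives
$$\bar V_n(x)=\text{const}+(\gamma/4)^n\varphi\big((2N)^nx\big).$$
Hence $K(Q_n)\ge(\gamma N/2)^n$, which diverges when $\gamma N>2$.

This has two consequences. First, the hypothesis on ties cannot be dropped from Theorem 1: here $Z=\mathcal S$, and Step 1 still gives $\rho=0$. Second, by (2), no bi-Lipschitz equivalent metric satisfies $\gamma K_T<1$. So the mellowmax conclusion cannot be recovered from the earlier theorem by such a change of metric.

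### 4.3 The Best Bound over All Rewards

We now drop the hypothesis on ties. For a standard operator $f$, let $C^*\in[0,\infty]$ be the least constant such that $K(V_R^*)\le C^*K(R)$ for all Lipschitz $R$.

Put $h=\max$ if $f$ is mellowmax, and $h=f$ otherwise. Then $h$ is monotone and sublinear, and it commutes with adding constants. Also $f-h$ is bounded, and $|f(q)-f(q')|\le h(|q-q'|)$, with absolute values taken coordinatewise. Define $D_0=0$ and
$$D_{n+1}(x,y)=d(x,y)+\gamma h\Big(\big(W_{D_n}(T(\cdot|x,a),T(\cdot|y,a))\big)_a\Big),\qquad C_f=\sup_n\sup_{x\ne y}\frac{D_n(x,y)}{d(x,y)}.$$
By induction, $D_n$ is a pseudometric with $D_n\le\Delta/(1-\gamma)$ and $D_n\le\sum_{i<n}(\gamma K_T)^id$.

Call $T$ a *mixture* if
$$T(\cdot|s,a)=\sum_ip_i(s,a)\,\delta_{F_i(s)}+\nu(\cdot|s,a),$$
where the $F_i$ are finitely many Lipschitz maps, $p_i\ge0$, $\nu$ is a nonnegative kernel, and
$$\sum_i|p_i(x,a)-p_i(y,a)|+\big|\nu(\cdot|x,a)-\nu(\cdot|y,a)\big|(\mathcal S)\le K_0\,d(x,y).$$
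Deterministic Lipschitz dynamics are mixtures with $K_0=0$, and so are the finite Lipschitz model classes of Asadi et al. (2018b). No differentiability is required.

For a function $c\ge0$ on pairs of states that vanishes on the diagonal, put
$$(Hc)(x,y)=h\Big(\Big(\sum_ip_i(x,a)\,c(F_ix,F_iy)\Big)_a\Big),\qquad[c]=\sup_x\limsup_{y\to x}\frac{c(x,y)}{d(x,y)}.$$
Let $E_0=0$ and $E_{n+1}=d+\gamma HE_n$, and define
$$c_f=\sup_n[E_n],\qquad\rho_f=\lim_{n\to\infty}[H^nd]^{1/n}.$$

**Lemma 3** (Summability Lemma). *For a mixture on a geodesic space, the limit $\rho_f$ exists, and $c_f<\infty$ if and only if $\gamma\rho_f<1$.*

*Proof.* Write $c\preceq c'$ if, for every $x$, we have $c(x,y)\le c'(x,y)+o(d(x,y))$ as $y\to x$. The operator $H$ is monotone and sublinear. It preserves $\preceq$ because the $F_i$ are Lipschitz and finite in number. So $[H^nd]$ is submultiplicative, and the limit exists.

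Sublinearity gives $c_f\le\sum_n\gamma^n[H^nd]$, which is finite if $\gamma\rho_f<1$.

Conversely, suppose $c_f<\infty$, and put $\theta=1-1/c_f\in[0,1)$. Since $E_{n+1}\preceq c_fd$,
$$\gamma HE_n=E_{n+1}-d\preceq\theta E_{n+1}.$$
Starting from $E_1=d$, we get $\gamma^nH^nd\preceq\theta^nE_{n+1}\preceq c_f\theta^nd$. Hence $\gamma\rho_f\le\theta<1$. ∎

> **Theorem 3.** Let $f$ be a standard operator. For every kernel, $C^*\le C_f$, and $C_f\le1/(1-\gamma K_T)$ when $\gamma K_T<1$. If $\mathcal S$ is geodesic and $T$ is a mixture, then
> $$c_f\le C^*\le C_f\le\Big(1+\frac{\gamma K_0\Delta}{1-\gamma}\Big)c_f.$$
> In that case, a bound $K(V_R^*)\le C\,K(R)$ holds for all rewards **if and only if $\gamma\rho_f<1$**. When $K_0=0$, the best constant is exactly $c_f=C_f$.

*Proof.* Let $V_0=0$ and $V_{n+1}=f(R+\gamma TV_n)$. Induction gives $|V_n(x)-V_n(y)|\le K(R)D_n(x,y)$, so $C^*\le C_f$. The bound on $C_f$ follows from $D_n\le\sum_{i<n}(\gamma K_T)^id$.

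*Upper bound for mixtures.* A test function for $W_{D_n}$ can be shifted to have norm at most $\Delta/(1-\gamma)$. Therefore
$$W_{D_n}(T(\cdot|x,a),T(\cdot|y,a))\le\sum_ip_i(x,a)D_n(F_ix,F_iy)+\frac{K_0\Delta}{1-\gamma}d(x,y).$$
With $B=1+\gamma K_0\Delta/(1-\gamma)$, this gives $D_{n+1}\le Bd+\gamma HD_n$. Hence $D_n\le BE_n$.

Along a unit-speed geodesic $z(t)$ starting at $x$, the function $t\mapsto D_n(x,z(t))$ is Lipschitz. By the triangle inequality, its derivative is at most $[D_n]\le Bc_f$ wherever it exists. Integrating gives $C_f\le Bc_f$.

*Lower bound.* Fix $x$ and $n\ge1$, and let $\ell\ge1$ bound the Lipschitz constants of the $F_i$. Write $F_w$ for the composition of maps along a word $w$, and let $X=\{F_wx:|w|<n\}$, a finite set. For $y\ne x$ near $x$, put $t=\ell^nd(x,y)$. Let $V$ be the value function for the operator $h$ and the ridge reward $g_t$. Then $0\le V\le t/(1-\gamma)$.

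We claim that, as $y\to x$,
$$V(F_wy)\ge E_{n-|w|}(F_wx,F_wy)-O(t^2)\qquad(|w|\le n).$$
This is clear for $|w|=n$. For $|w|<n$, put $x'=F_wx$ and $y'=F_wy$, so that $d(x',y')\le t$. For small $t$, the point of $X$ nearest to $y'$ is $x'$, and so $g_t(y')=d(x',y')$. The Bellman equation and $V\ge0$ give
$$V(y')\ge d(x',y')+\gamma h\Big(\Big(\sum_ip_i(y',a)V(F_iy')\Big)_a\Big).$$
Replacing $p_i(y',a)$ by $p_i(x',a)$ costs at most $K_0t\|V\|=O(t^2)$. The claim follows by downward induction on $|w|$.

For the empty word, the claim reads $V(y)\ge E_n(x,y)-O(t^2)$. Lemma 2 gives $V(x)=o(t)$. Hence
$$K(V)\ge\frac{E_n(x,y)}{d(x,y)}-o(1).$$

Finally, $f-h$ is bounded and $h$ is homogeneous. So the value functions for $f$ satisfy $V^*_{Mg_t}/M\to V$ uniformly as $M\to\infty$. Thus
$$K(V^*_{Mg_t})\le CM\ \text{ for all }M>0\text{ and all ridges with }t\le\Delta\quad\Longrightarrow\quad c_f\le C.\tag{10}$$
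In particular $c_f\le C^*$. Lemma 3 completes the proof. ∎

The threshold depends on the operator. On $[0,1]$, let two actions move $s$ to $\min\{\ell s,1\}$ and to $0$, where $\ell\ge1$. Then $\rho_f$ equals $\ell$ for max, $(1-\epsilon_0/2)\ell$ for $\epsilon$-greedy, and $\ell/2$ for mean.

It can also be far below $K_T$. Consider the double integrator $(x,v)\mapsto(x+v,v+a)$ with $a\in\{0,\pm\frac12\}$, clipped coordinatewise to $[-1,1]^2$. In the Euclidean metric $K_T=(1+\sqrt5)/2$, so (2) requires $\gamma<0.62$. But $[H^nd]\le n+1$, so Theorem 3 gives a finite constant for every $\gamma<1$.

## 5 Equivalence Between VAML and Wasserstein

We return to the loss of Section 3. Abbreviate $L_r=L_r(T,\widehat T)(s,a)$ and $W=W(T(\cdot|s,a),\widehat T(\cdot|s,a))$. Say that $L_r$ is *equivalent to Wasserstein* if it lies between two positive multiples of $W^2$, uniformly in $\widehat T$, $s$ and $a$. Write $\rho(R)$ for the growth rate under reward $R$.

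> **Theorem 4.** For every standard operator and every kernel, $L_r\ge\big(rW/(1+\gamma K_T)\big)^2$. Moreover:
>
> **(a)** For mean or mellowmax and any kernel, $L_r$ is equivalent to Wasserstein if $\gamma\rho(R)<1$ for all $R\in\mathcal R_r$.
>
> **(b)** For mean or mellowmax and an analytic MDP, the equivalence fails if $\gamma\rho(R)>1$ for some $R$ with $K(R)<r$ and $\|R\|<2r\Delta$.
>
> **(c)** For any standard operator and a mixture on a geodesic space, there is $C$ such that $L_r\le(CrW)^2$ for all $r,\widehat T,s,a$ if and only if $\gamma\rho_f<1$.

*Proof.* Let $v$ vanish at some point and satisfy $K(v)\le r/(1+\gamma K_T)$. The reward $R=v-\gamma Tv$ lies in $\mathcal R_r$, and its fixed point is $Q^*(s,a)=v(s)$. Taking the supremum over such $v$ proves the lower bound.

Put $A_r=\sup_{R\in\mathcal R_r}K(V_R^*)$. Duality gives $L_r\le(A_rW)^2$. Conversely, suppose $L_r\le(AW)^2$ for all models. Choosing $\widehat T(\cdot|x,a)=T(\cdot|y,a)$ shows that $K(TV_R^*)\le AK_T$ for all $R\in\mathcal R_r$. The Bellman equation then gives
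$$A_r\le r+\gamma AK_T.\tag{11}$$
So equivalence holds exactly when $A_r<\infty$.

(a) By the Arzelà–Ascoli theorem, $\mathcal R_r$ is compact for $\|\cdot\|$. It is therefore covered by finitely many of the neighborhoods in Theorem 1(c), and $A_r<\infty$.

(b) The set $\mathcal R_r$ contains a neighborhood of $R$ in the norm $\|\cdot\|+K(\cdot)$. Theorem 2 and the inequality $K(Q^*_{\tilde R})\le r+\gamma K_TK(V^*_{\tilde R})$ give $A_r=\infty$.

(c) If $\gamma\rho_f<1$, Theorem 3 gives $A_r\le C_fr$ with $C_f<\infty$. Conversely, if such a $C$ exists, (11) gives $A_r\le(1+\gamma CK_T)r$. Since $Mg_t\in\mathcal R_M$ for $t\le\Delta$, (10) shows that $c_f<\infty$. Lemma 3 then gives $\gamma\rho_f<1$. ∎

## 6 Conclusion and Future Work

The Lipschitz regularity of GVI is governed by a long-run growth rate that can be far smaller than the one-step constant $K_T$. In analytic systems, this rate counts only the expansion that noise cannot reproduce. For mixtures of Lipschitz maps, we found the exact threshold for a bound over all rewards, and the best constant when the weights are state-independent. The same thresholds govern the equivalence between VAML and Wasserstein.

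Three questions remain open. At $\gamma\rho=1$ the geometric estimate fails, but we do not determine whether fixed points can still be locally uniformly Lipschitz. For max and $\epsilon$-greedy with non-negligible ties and a kernel that is not a mixture, we have only the sufficient condition $C_f<\infty$. Finally, our proofs use a compact state space and finitely many actions, and it would be useful to remove these assumptions.
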